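# WHICH CONSTRAINTS CAN BE IMPOSED ON A DENSITY ESTIMATE WITHOUT INCREASING ITS L¹ ERROR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with the cost, in total variation, of making a density estimate agree with prior knowledge. Positivity and a known support cost nothing: an estimate with integral one can be corrected so that its $L^1$ error does not increase, whatever the true density. We determine all the $L^1$-closed convex sets of densities with this property. They are the sets defined by comparisons $\alpha g(x)-\beta g(y)\le\gamma$ with $\alpha,\beta\ge0$, the sets closed under the pointwise median, and one exceptional family of dimension three. These are also exactly the convex 1-Lipschitz retracts of the space of densities. For any other closed convex set and any sample size, some estimator cannot be matched in $L^1$ risk by an estimator that obeys the constraints. We also characterize the $L^2$-closed convex sets for which the $L^2$ projection itself never increases the $L^1$ error. For finitely many bounded linear equality constraints on a Lebesgue density, the best worst-case error factor is 1 if they amount to a support constraint, and 2 otherwise.

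## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent with density $p$ on $\mathbb R^d$. The kernel estimate $f(x)=\frac1{Nh^d}\sum_iK(\frac{x-X_i}h)$ has integral one, but it ignores what is known about $p$, and with a kernel of high order it may even be negative. Musso and Oudjane [1] project it in $L^2$ on a convex set $S$ of densities defined by linear constraints. If $p\in S$, the $L^2$ error cannot increase. For positivity and support constraints the $L^1$ error cannot increase either [1], [2]. Related corrections appear in [3], [4], [5], and monotonicity can also be imposed without loss [6].

The $L^2$ statement holds for every closed convex set. The $L^1$ statement, which controls the error on the probabilities of all events, has been proved one constraint at a time. We find all the closed convex constraints for which it holds for some correction (Theorem 3.1), and all those for which it holds for the projection (Theorem 3.8). Apart from the median-closed sets and a three-dimensional exception, prior knowledge is free of cost exactly when it compares the values of the density at two points at a time.

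The closest mathematical results concern contractive projections. Douglas [7] and Ando [8] described the ranges of the linear ones in $L^1$ and $L^p$. The nonlinear problem in normed spaces was studied by Gruber [9], Beauzamy and Maurey [10], and Davis and Enflo [11], and we borrow from that theory the reduction to tangent half-spaces. Here, however, the norm is neither smooth nor strictly convex, the sets usually have empty interior, and the total mass is fixed. The last point changes the answer: the set of all densities is free of cost, although it is not a 1-Lipschitz retract of $L^1(\mathbb R^d)$. To our knowledge the classification below is new. The cost of staying in a finite model that may not contain $p$ is a different question, treated in [12].

## 2. GENERAL FRAMEWORK

### 2.1 Motivation

- **Positivity and support constraints:** both the projection and the normalized positive part improve the $L^1$ error. One would like to know which feature of these constraints is responsible.
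- **Shape constraints:** a density may be known to be bounded, monotone, symmetric or smooth. Correcting for one property can destroy another, so combinations need their own argument.
- **Quantile and moment constraints:** the projection of [1] imposes them, and its $L^1$ error is examined there by simulation. One may ask whether it, or any other method, comes with an $L^1$ guarantee.

### 2.2 General formulation

Let $\Omega$ be a Borel subset of $\mathbb R^d$ with a σ-finite Borel measure $dx$, such as Lebesgue measure or the counting measure of a countable set. We write $\|\cdot\|$ for the $L^1$ norm, and $\vee$, $\wedge$, $\operatorname{med}$ for the pointwise maximum, minimum and median of three. Put
$$H=\Big\{f\in L^1:\int f=1\Big\},\qquad H_0=\Big\{v\in L^1:\int v=0\Big\},\qquad \mathcal P=\{f\in H:f\ge0\}.$$
For $v\in H_0$ we have $\|v\|=2\int v^+=2\int v^-$.

Let $S\subset\mathcal P$ be nonempty and convex. Its dimension is that of $\operatorname{span}(S-S)$. We call $S$ **free** if there is a map $T:H\to S$ such that
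$$\|Tf-p\|\le\|f-p\|\qquad\text{for all }f\in H,\ p\in S.\tag{1}$$
Three kinds of sets will appear.

- **Type I.** $S=H\cap\mathcal L$, where $\mathcal L\subset L^1$ is convex and closed under $\vee$ and $\wedge$.
- **Type II.** $\operatorname{med}(a,b,c)\in S$ for all $a,b,c\in S$.
- **Type III.** $S$ has dimension three and consists of functions $p_0+\sum_{i=1}^4t_ih_i$, where $p_0\in S$ and the $h_i$ are densities with disjoint supports. The vector $t$ ranges over a subset of $\{\sum t_i=0\}$ defined by inequalities of the forms $\alpha t_i-\beta t_j\le\gamma$, with $\alpha,\beta\ge0$, and $t_i+t_j\le\gamma$, with $i\ne j$.

A **comparison** is a constraint
$$\alpha g(x)-\beta g(y)\le\gamma,\qquad x,y\in\Omega,\quad\alpha,\beta\ge0,\quad\gamma\in\mathbb R.\tag{2}$$
A function $g$ satisfies a family of comparisons if, for some null set, it satisfies all those whose points $x,y$ lie outside that set.

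Our main tool is an operation on three functions $a,b,c\in L^1$ with the same integral. Let $m=\operatorname{med}(a,b,c)-a$. Shrink the heavier of $m^+$ and $m^-$ until their masses agree, and define the **balanced median**
$$\mu(a,b,c)=a+\alpha m^+-\beta m^-,\qquad \alpha,\beta\in[0,1],\quad\max(\alpha,\beta)=1,\quad\alpha\int m^+=\beta\int m^-.\tag{3}$$
It is a density when $a,b,c$ are densities. It commutes with every map $u\mapsto z+tu$, where $z\in L^1$ and $t\in\mathbb R$. A set closed under $\mu$ is called **stable**.

## 3. CHARACTERIZATION OF THE FREE CONSTRAINTS

**Theorem 3.1.** *Let $S\subset\mathcal P$ be nonempty, convex and closed in $L^1$, and fix $N\ge1$. The following are equivalent.*

*(a) $S$ is free.*

*(b) There is a 1-Lipschitz map $T:H\to S$ that fixes every point of $S$.*

*(c) For every $\mathcal P$-valued estimator $\hat f$ based on $N$ independent observations, there is an $S$-valued estimator $\hat g$ with $E_p\|\hat g-p\|\le E_p\|\hat f-p\|$ for all $p\in S$.*

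*(d) $S$ is stable.*

*(e) $S$ is of type I, II or III.*

*Moreover, $S$ is of type I if and only if it is the set of densities satisfying some family of comparisons.*

Clearly (b) implies (a) and (c). The first subsection shows that each of (a) and (c) implies (d). The second classifies the stable linear spaces, and the third deduces (e) from (d). The fourth constructs the map in (b) and proves the last assertion. The fifth is devoted to the $L^2$ projection.

### 3.1 A necessary condition on three densities

**Proposition 3.2.** *Let $a,b,c\in\mathcal P$, $\mu=\mu(a,b,c)$, and $\lambda=\min(\alpha,\beta)$ in (3). Put*
$$(p_1,\dots,p_5)=\big(a,\ b,\ c,\ a+\lambda(b-a),\ a+\lambda(c-a)\big),\qquad w^*=(3,2,2,1,1).$$
*Then, for every $g\in H$,*
$$\|g-\mu\|\le\sum_{k=1}^5w_k^*\big(\|g-p_k\|-\|\mu-p_k\|\big).\tag{4}$$
*Consequently, each of (a) and (c) implies (d).*

PROOF Subtract $a$ from all the functions and, if necessary, change all the signs. We may thus assume that $a=0$, $g\in H_0$ and $\mu=m^+-\lambda m^-$. Fix a point of $\Omega$, at which we may suppose $c\le b$. There are three cases.

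| Case | $\mu$ | Points known to be $\le\mu$ | Points known to be $\ge\mu$ |
|---|---|---|---|
| $c\le b<0$ | $\lambda b$ | $b,\ c,\ \lambda b,\ \lambda c$ | $0,\ \lambda b$ |
| $c\le0\le b$ | $0$ | $0,\ c,\ \lambda c$ | $0,\ b,\ \lambda b$ |
| $0<c\le b$ | $c$ | $0,\ c,\ \lambda c$ | $b,\ c$ |

Out of a total weight of 9, at least 6 lies at or below $\mu$, and at least 4 lies at or above it. Hence the convex function $\psi(y)=\sum w_k^*|y-p_k|-2y$ has right derivative at least $1$ and left derivative at most $-1$ at $\mu$. Therefore $|g-\mu|\le\psi(g)-\psi(\mu)$. Integration gives (4), because $\int g=\int\mu$.

If (a) holds and $a,b,c\in S$, apply (4) to $g=T\mu$. This gives $\mu=T\mu\in S$.

Now assume (c). We may suppose that $a,b,c$ are positive on the same set. Indeed, we can contract them slightly towards their mean, and then use the equivariance of $\mu$ and the closedness of $S$. For $A\subset\mathcal P$ and $w\in\mathbb R_+^5$, put
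$$\rho_A(w)=\inf_{g\in A}\sum_kw_k\|g-p_k\|.$$
This function is continuous, and $\rho_S\ge\rho_{\mathcal P}$. Let $L_k(x)=\prod_ip_k(x_i)$ for $x\in\Omega^N$, and $wL=(w_kL_k)_k$. The infimum of $\sum w_kE_{p_k}\|\hat g-p_k\|$ over $A$-valued estimators is $\int\rho_A(wL(x))\,dx$, as one sees by selecting from a countable dense subset of $A$.

So (c) gives $\rho_S(wL(x))=\rho_{\mathcal P}(wL(x))$ for almost every $x$, simultaneously for all rational $w$. Choose such an $x$ with every $L_k(x)>0$. By continuity, $\rho_S=\rho_{\mathcal P}$ everywhere. Then (4) yields
$$\operatorname{dist}(\mu,S)\le\rho_S(w^*)-\rho_{\mathcal P}(w^*)=0.\qquad\square$$

This proof applies $T$ only to densities. Theorem 3.1 is therefore unchanged if the maps in (a) and (b) are defined on $\mathcal P$ instead of $H$.

### 3.2 The case of linear spaces

For $b,c\in H_0$ put $\delta(b,c)=\int\operatorname{med}(0,b,c)$. A linear subspace of $H_0$ is called **symmetric** if $\delta$ vanishes on it. A vector lattice means a linear subspace of $L^1$ closed under $u\mapsto u^+$. No subspace is assumed to be topologically closed, which will be essential in Section 3.3.

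**Proposition 3.3.** *Let $V\subset H_0$ be a stable linear space that is not symmetric. Then $V=\widetilde V\cap H_0$ for a vector lattice $\widetilde V$.*

PROOF Write $[u]$ for the class of $u$ in the algebraic quotient $L^1/V$. For $v\in V\setminus\{0\}$ put $e(v)=[\,|v|\,]/\|v\|$. Then $[v^\pm]=(\int v^\pm)\,e(v)$.

*Step 1.* Let $b,c\in V$ and $m=\operatorname{med}(0,b,c)$. We claim that
$$\delta(b,c)\ne0\quad\Longrightarrow\quad e(b)=e(c)=[m]/\delta(b,c).\tag{5}$$
Changing signs, assume $\delta(b,c)<0$. For any ordering $(x,y,z)$ of the three functions $0,b,c$, we have $(m-x)^-=(x-y\vee z)^+$ and $\int(m-x)<0$. Hence
$$\mu(x,y,z)=m+(1-\beta)(x-y\vee z)^+\qquad\text{with }\beta<1.$$
By stability, $(x-y\vee z)^+\in V+\mathbb Rm$. The identity
$$y\vee z=m+(y-x\vee z)^++(z-x\vee y)^+$$
now puts $b^+$ and $c^+$ in $V+\mathbb Rm$. Comparing integrals proves (5).

*Step 2.* Let $Z=\{b\in V:\delta(b,c)=0\text{ for all }c\in V\}$. We claim that $b\in Z$ if and only if
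$$\int_{\{b\ne0\}}F(v_1,\dots,v_r)=0\tag{6}$$
for all $v_1,\dots,v_r\in V$ and all Borel functions $F$ that are bounded on the unit sphere and satisfy $F(ty)=tF(y)$ for every real $t$.

For sufficiency, take $F=\operatorname{med}(0,\cdot,\cdot)$. Conversely, let $b\in Z$. Letting $t\to\infty$ in $\delta(tb,c)=t\,\delta(b,c/t)=0$ gives $\int_{\{b>0\}}c^+=\int_{\{b<0\}}c^-$. With $c=w-sb$, this reads
$$\int(w/b-s)^+\,b^+=\int(w/b-s)^+\,b^-\qquad(w\in V,\ s\in\mathbb R).$$
So $w/b$ has the same distribution under $b^+dx$ and under $b^-dx$. By the Cramér–Wold theorem the same holds for the vector $v/b=(v_1/b,\dots,v_r/b)$. Since $F(v)=bF(v/b)$ on $\{b\ne0\}$, we obtain (6).

It follows that $Z$ is a linear space. Indeed, if $b,b'\in Z$, apply (6) to $b$ with the integrand $F(v)1_{\{b+b'\ne0\}}$, and to $b'$ with the integrand $F(v)1_{\{b=0\}}$. The sum is (6) for $b+b'$.

*Step 3.* By assumption $Z\ne V$. By (5) and the continuity of $\delta$, the map $e$ is locally constant on $V\setminus Z$. If $b,b'\notin Z$, one of the segments $[b,b']$ and $[b,-b']$ avoids $Z$. As $e$ is even, it takes a single value $e_*$ on $V\setminus Z$.

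Suppose that $Z$ contains some $b\ne0$. By (6), integration over $\{b\ne0\}$ annihilates $V$. Thus $\int_{\{b\ne0\}}|v|/\|v\|$ is constant on $V\setminus Z$. Letting $v\to b$ shows that the constant is 1. So every $v\in V\setminus Z$ vanishes where $b$ does, and (6) gives $\delta(v,c)=0$ for all $c$. This is a contradiction. Hence $Z=\{0\}$.

*Step 4.* Put $\widetilde V=\{u\in L^1:[u]=(\int u)e_*\}$. This linear space satisfies $\widetilde V\cap H_0=V$, and it contains $v^\pm$ for all $v\in V$. For $b,c\in V$ it also contains $m=\operatorname{med}(0,b,c)$, by (5) if $\int m\ne0$ and by stability otherwise. It contains
$$|m|=b^++c^--(b-c)^+$$
as well, and therefore $m^+=(b\wedge c)^+$.

Finally, let $u\in\widetilde V$ with $\int u\le0$. Choose $w\in V$ with $\int w^+=-\int u$. Then $b=u+w^+$ belongs to $V$ and $u=b\wedge(b-w)$, so $u^+\in\widetilde V$. If $\int u>0$, apply this to $-u$. $\square$

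### 3.3 The general case

**Proposition 3.4.** *Let $S\subset\mathcal P$ be nonempty, convex and stable, and suppose that it has a closed intersection with every finite-dimensional subspace. Then $S$ is of type I, II or III.*

PROOF *Step 1: the directions of $S$.* Fix $p_0\in S$ and let $V=\operatorname{span}(S-S)$. Any three elements of $V$ can be written $v_i=t(q_i'-q_i)$ with $q_i,q_i'\in S$ and a common $t>0$. The three points $(q_1+q_2+q_3)/3+v_i/(3t)$ lie in $S$. By equivariance, $V$ is stable.

If $V$ is symmetric, then $\mu=\operatorname{med}$ on $S$, and $S$ is of type II. Otherwise $\dim V\ge2$, since lines are symmetric, and Proposition 3.3 gives a vector lattice $\widetilde V$ of dimension $\dim V+1$.

Put $k=\min(5,\dim\widetilde V)\ge3$. Then $\widetilde V$ contains densities $h_1,\dots,h_k$ with disjoint supports. To see this, take linearly independent $v_1,\dots,v_k\in\widetilde V$ and let $s=\sum|v_i|$. The essential range of $(v_i/s)_i$ on $\{s>0\}$ has at least $k$ points $\theta^j$. For small $\varepsilon$, the functions $(\varepsilon s-\sum_i|v_i-\theta_i^js|)^+$ are nonzero and have disjoint supports.

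*Step 2: tangent half-spaces.* Let $\widetilde W$ be a finite-dimensional subspace of $\widetilde V$ containing the $h_i$, and let $W=\widetilde W\cap H_0$. After adding finitely many vectors $q-p_0$ with $q\in S$, we may assume that such vectors span $W$. Then $B=S\cap(p_0+W)$ is closed, convex and has nonempty interior in $p_0+W$. Such a set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [13, Theorem 18.8].

Let $p$ be such a point, with half-space $\{q:\ell(q-p)\le0\}$, where $\ell$ is linear on $W$. By uniqueness, the cone $\mathbb R_+(B-p)$ contains $\{\ell<0\}$. Fix $z\in W$ with $\ell(z)<0$, and put
$$\Gamma=\bigcap_{\varepsilon>0}\big(\mathbb R_+(S-p)-\varepsilon z\big),\qquad V_0=\Gamma\cap(-\Gamma).$$
Then $\Gamma$ is a convex cone and $\Gamma\cap W=\{\ell\le0\}$. Stability is preserved by translations, scalar multiples, increasing unions and intersections. So $V_0$ is a stable linear space, and $V_0\cap W=\ker\ell$. The space $U=\ker\ell\cap\operatorname{span}(h_1,\dots,h_k)$ has dimension at least $k-2\ge1$.

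- *Case 1: $V_0$ is not symmetric.* Proposition 3.3 gives a vector lattice $\widetilde V_0$. Take $w\in U\setminus\{0\}$. Then $|w|\in\widetilde V_0\cap\widetilde W$. Extend $\ell$ to $\widetilde W=W\oplus\mathbb R|w|$ by $\ell(|w|)=0$. The kernel of the extension is $\widetilde V_0\cap\widetilde W$. We deduce that
$$\ell(v^+)\,\ell(v^-)\le0\qquad\text{whenever }v^+,v^-\in\widetilde W.\tag{7}$$
Otherwise $v^+/|\ell(v^+)|-v^-/|\ell(v^-)|$ would lie in the kernel. Its positive part would then lie in $\widetilde V_0\cap\widetilde W$, which contradicts $\ell(v^+)\ne0$.

- *Case 2: $V_0$ is symmetric.* Regard the coefficients $t_i$ of $\sum t_ih_i$ as linear forms on $U$. Suppose $t_i\ne0$, and choose $b\in U$ with $t_i(b)\ne0$. Apply (6) to a basis of $U$, with $F$ linear on the line corresponding to $t_i$ and zero off it. This shows that the forms $t_j$ proportional to $t_i$ have sum zero. So a line containing one nonzero form contains at least two, and $\dim U\le k/2$. This is impossible for $k=5$. For $k=4$ it forces $t_i+t_j=0$ on $U$ for some $i\ne j$.

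*Step 3: $\dim S\ge4$, possibly infinite.* Let $\mathcal L$ be the set of functions obtained from $S$ by finitely many maxima, minima and convex combinations. Then $\mathcal L\subset p_0+\widetilde V$. Let $u\in\mathcal L\cap H$. Choose $u_1,\dots,u_r=u$, each of which belongs to $S$ or comes from two earlier terms by one operation. Apply Step 2 with a space $\widetilde W$ containing all the $u_j-p_0$. Since $k=5$, only Case 1 occurs.

We show by induction that $\ell(u_j-p)\le0$. This is clear for the terms in $S$, which lie in $B$, and for convex combinations. Next, with $v=u_j-u_i$,
$$u_i\vee u_j=u_i+v^+,\qquad u_i\wedge u_j=u_j-v^+.$$
If either is a term of the sequence, then $v^\pm\in\widetilde W$. By (7), $\ell(v^+)$ lies between $0$ and $\ell(v)$. So the new value of $\ell(\cdot-p)$ lies between the two earlier ones.

Thus $u$ belongs to every tangent half-space of $B$, and $u\in S$. Hence $S=H\cap\mathcal L$.

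*Step 4: $\dim S\in\{2,3\}$.* Take $\widetilde W=\widetilde V=\operatorname{span}(h_1,\dots,h_k)$, so that $B=S$. Write $\ell=\sum\ell_it_i$. On $W$, the $\ell_i$ matter only up to a common constant.

If $k=3$, subtracting the middle coefficient gives $\ell=\alpha t_i-\beta t_j$ with $\alpha,\beta\ge0$. Inequalities of this form are preserved by $\vee$ and $\wedge$, so $S$ is of type I.

If $k=4$, then in Case 1 we apply (7) to the functions $h_i-h_j$ and obtain the same form. In Case 2, $\ell$ is a multiple of $t_i+t_j$, and $-(t_i+t_j)$ is the sum of the other two coordinates. So $S$ is of type III. $\square$

### 3.4 Existence of a 1-Lipschitz correction

We first record a closure property. Let $\mathcal L\subset L^1$ be norm closed and closed under the median, as is every norm closed lattice. Then
$$u_j\in\mathcal L,\quad u_j\to u\text{ a.e.},\quad u\in L^1\quad\Longrightarrow\quad u\in\mathcal L.\tag{8}$$
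Indeed, by dominated convergence, $\operatorname{med}(u_1,u_j,u_k)$ tends in $L^1$ to $\operatorname{med}(u_1,u_j,u)$ as $k\to\infty$. The latter tends in $L^1$ to $u$ as $j\to\infty$.

**Proposition 3.5.** *Let $\mathcal L\subset L^1$ be nonempty, closed and convex. Assume either (i) that it is closed under the median, and put $\varphi(y)=|y|$, or (ii) that it is closed under $\vee$ and $\wedge$, and put $\varphi(y)=y^+$. Then there is a map $R:L^1\to\mathcal L$, equal to the identity on $\mathcal L$, such that*
$$\int\varphi(Ru-Rv)\le\int\varphi(u-v)\qquad(u,v\in L^1).\tag{9}$$

PROOF We first define $R$ on finitely many functions $u_1,\dots,u_k$, of which the first $r\ge1$ are those in $\mathcal L$. We use the minimum cut method for rectilinear location problems [14].

The operations in (i) or (ii) generate a finite set from $u_1,\dots,u_r$. Let $G\subset\mathcal L$ be its convex hull. By the minimax theorem, it suffices to find, for each system of weights $w_{ij}\ge0$, functions $g_j\in G$ with $g_j=u_j$ for $j\le r$ and
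$$\sum_{i\ne j}w_{ij}\int(g_i-g_j)^+\le\sum_{i\ne j}w_{ij}\int(u_i-u_j)^+.\tag{10}$$
In case (i), only symmetric weights are needed. By compactness of $G$, we may assume that the weights are positive and, apart from this symmetry, rationally independent.

For $A\subset\{1,\dots,k\}$ put $c(A)=\sum_{i\in A,\,j\notin A}w_{ij}$. For $I\subset\{1,\dots,r\}$, let $A(I)$ minimize $c$ among the sets whose trace on $\{1,\dots,r\}$ is $I$. It is unique, because two sets with equal cost are equal or complementary. Uniqueness and the inequality
$$c(A\cap A')+c(A\cup A')\le c(A)+c(A')$$
show that $A(I)$ increases with $I$. It is empty when $I$ is empty, and full when $I$ is full. Define
$$g_j=\bigvee_{I:\,j\in A(I)}\ \bigwedge_{i\in I}u_i.$$
For all $x$ and $t$,
$$\{j:g_j(x)>t\}=A\big(\{i\le r:u_i(x)>t\}\big).$$
Since $\sum w_{ij}(y_i-y_j)^+=\int_{\mathbb R}c(\{j:y_j>t\})\,dt$, inequality (10) follows.

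In case (ii), clearly $g_j\in G$. In case (i), $A(I^c)=A(I)^c$, so the monotone Boolean function $\chi$ defining $g_j$ is self-dual. It is classical that such a function is an iterated median. With at most two variables it is a coordinate, and the number of variables is reduced by
$$\chi(x,y,z,\dots)=\operatorname{med}\big(\chi(x,x,z,\dots),\ \chi(x,y,y,\dots),\ \chi(z,y,z,\dots)\big).$$
So again $g_j\in G$, and the finite problem is solved.

Now take a dense sequence $(u_j)$ in $L^1$ that includes a dense subset of $\mathcal L$, with $u_1\in\mathcal L$. Solve the finite problem for its first $k$ terms. The solutions satisfy $\|g_j^{(k)}-u_1\|\le\|u_j-u_1\|$.

By Komlós' theorem [15], a bounded sequence in $L^1$ has a subsequence all of whose subsequences have Cesàro means converging a.e. to one integrable function. A diagonal argument gives such limits $g_j$ for all $j$ along a common subsequence of $k$. They belong to $\mathcal L$ by (8). Convexity and Fatou's lemma give (9) for $Ru_j=g_j$. We extend $R$ by continuity. $\square$

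**Proposition 3.6.** *In Theorem 3.1, (e) implies (b).*

PROOF *Type II.* Apply Proposition 3.5(i) to $\mathcal L=S$.

*Type I.* Fix $p_0\in S$. For $-1\le t\le1$ put
$$\Phi_t(u)=u+t^+(p_0-u)^+-t^-(u-p_0)^+.$$
This increases from $u\wedge p_0$ to $u\vee p_0$, so it has integral one for some $t$. Call that function $\nu(u)$. Then $\|\nu(u)-u\|=|\int u-1|$, and $\nu(u)\in S$ when $u\in\mathcal L$. As $S$ is closed, it follows that $S=H\cap\overline{\mathcal L}$. We may therefore assume $\mathcal L$ closed.

Take $R$ from Proposition 3.5(ii) and put $T=\nu\circ R$. Let $f,f'\in H$ have normalizing parameters $t\le t'$. Pointwise, $\Phi_t(u)$ is nondecreasing and 1-Lipschitz in $u$, and nondecreasing in $t$. Hence
$$\|Tf-Tf'\|=2\int(Tf-Tf')^+\le2\int(Rf-Rf')^+\le2\int(f-f')^+=\|f-f'\|.$$

*Type III.* We select a minimal map, in the manner of Bruck [16]. Identify the affine hull of $S$ with $X=\{t\in\mathbb R^4:\sum t_i=0\}$, equipped with the $\ell^1$ norm. Let $[a_i,b_i]$ be the range of $t_i$ on $S$, and let $Q=X\cap\prod[a_i,b_i]$. This set is of type I, so it has a 1-Lipschitz retraction $T_Q:H\to Q$.

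Using volume measure on $S$, put
$$\Psi(t)=\int_S\|t-s\|\,ds=\sum_i\psi_i(t_i).$$
Each $\psi_i$ is convex on $\mathbb R$ and strictly convex on $[a_i,b_i]$. No 1-Lipschitz map fixing $S$ increases $\Psi$. Let $\mathcal N$ be the set of such maps from $Q$ to $Q$. We claim that, for each $t\in Q\setminus S$, some member of $\mathcal N$ strictly decreases $\Psi$ at $t$.

If $t$ violates a defining inequality $\alpha t_i-\beta t_j\le\gamma$, let $R$ be a 1-Lipschitz retraction on the part of $Q$ where it holds, which is of type I. By strict convexity, $(\mathrm{Id}+R)/2$ works.

If $t$ violates, say, $t_1+t_2\le\gamma$, put
$$R(s)=s-\tfrac12(s_1+s_2-\gamma)^+(1,1,-1,-1).$$
This map is 1-Lipschitz on $X$, because its two linear parts are the identity and $s\mapsto\frac12(s_1-s_2,s_2-s_1,s_3-s_4,s_4-s_3)$. Since $a_1+a_2\le\gamma$, we have $t_1>a_1$ or $t_2>a_2$. So $\Psi$ is not affine on $[t,Rt]$, and $T_Q\circ(\mathrm{Id}+R)/2$ works.

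By the Arzelà–Ascoli theorem, some $R_0\in\mathcal N$ minimizes $\int_Q\Psi(R_0t)\,dt$. As $\mathcal N$ is closed under composition, the claim and continuity force $R_0(Q)\subset S$. Take $T=R_0\circ T_Q$. $\square$

It remains to express type I by linear constraints. For polyhedra in $\mathbb R^n$, this description of lattices is in [17].

**Proposition 3.7.** *A nonempty, convex, $L^1$-closed set $S\subset\mathcal P$ is of type I if and only if it is the set of densities satisfying a family of comparisons.*

PROOF Comparisons are preserved by maxima, minima and convex combinations, which gives one direction.

Conversely, let $S=H\cap\mathcal L$, with $\mathcal L$ closed as above. Choose a countable set $D$ of everywhere defined Borel functions that is dense in $\mathcal L$ and closed under $\vee$, $\wedge$ and rational convex combinations. Consider all the comparisons satisfied by every member of $D$. Each element of $\mathcal L$ is an a.e. limit from $D$, so it satisfies this family.

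Suppose that $g\in L^1$ satisfies the family outside a null set. Let $x,y$ lie outside that set, and let $\varepsilon>0$. There is $u_{xy}\in D$ with
$$u_{xy}(x)>g(x)-\varepsilon,\qquad u_{xy}(y)<g(y)+\varepsilon.$$
Otherwise we could separate this open quadrant from the closure of $\{(u(x),u(y)):u\in D\}$, which is convex, and obtain a comparison violated by $g$.

We conclude with Stone's lattice argument. By Lusin's theorem, increasing compact sets on which $g$ and all members of $D$ are continuous exhaust almost all of $\Omega$, and they can be chosen to avoid the null set. On one such compact set, a finite minimum $u_x$ of the $u_{xy}$ is less than $g+\varepsilon$ everywhere and exceeds $g-\varepsilon$ at $x$. A finite maximum of the $u_x$ is then within $\varepsilon$ of $g$. So $g$ is an a.e. limit from $D$, and $g\in\mathcal L$ by (8). $\square$

This completes the proof of Theorem 3.1.

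### 3.5 The case of the L² projection

**Theorem 3.8.** *Let $S\subset\mathcal P\cap L^2$ be nonempty, convex and closed in $L^2$, with $L^2$ projection $\Pi$. The following are equivalent.*

*(i) $\|\Pi f-p\|\le\|f-p\|$ for all $f\in H\cap L^2$ and $p\in S$.*

*(ii) For all $p,q\in S$ and constants $s,t\ge0$, the function $\operatorname{med}(q-s,p,q+t)$ belongs to $S$ whenever its integral is one.*

*Both follow from the next condition. They are equivalent to it if $\dim S\ge4$ and $S$ is not of type II.*

*(iii) $S=H\cap\mathcal L$, where $\mathcal L\subset L^1$ is convex and contains $u\vee(v-t)$ and $u\wedge(v+t)$ for all $u,v\in\mathcal L$ and $t\ge0$.*

The first equivalence follows the pattern of the invariance criterion for proximal maps [18]. The operations in (iii) are those of $L^\natural$-convexity [19].

PROOF *(i) implies (ii).* The function $g=\operatorname{med}(q-s,p,q+t)$ is the unique pointwise minimizer of
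$$y\mapsto\tfrac12(y-q)^2+s(y-p)^++t(p-y)^+.$$
If $g\in H$, it is therefore the unique minimizer on $H\cap L^2$ of $\frac12\|y-q\|_2^2+\frac{s+t}2\|y-p\|$. Applying $\Pi$ increases neither term, so $\Pi g=g$.

*(ii) implies (i).* Let $g^*=\Pi f$ and suppose $v=p-g^*\ne0$. Choose positive $s,t\to0$ with $\int v^-\wedge s=\int v^+\wedge t$. By (ii) and the variational inequality of the projection,
$$\int(f-g^*)(v^+\wedge t-v^-\wedge s)\le0.$$
Divide by $s+t$ and pass to a subsequence along which $t/(s+t)\to\theta$. Dominated convergence gives $\int(f-g^*)\chi\le0$, where $\chi=\theta1_{\{v>0\}}-(1-\theta)1_{\{v<0\}}$. The values of $\chi$ lie in an interval of length one, so
$$\tfrac12\|p-g^*\|=\int(p-g^*)\chi\le\int(p-f)\chi\le\tfrac12\|p-f\|.$$

*(iii) implies (ii),* because the median in (ii) equals $(p\vee(q-s))\wedge(q+t)$.

*The converse.* Assume (i), (ii) and the two extra hypotheses. By (4), $S$ is stable. We follow the proof of Proposition 3.4, in which neither $V$ nor $V_0$ is now symmetric. Property (ii) passes to these spaces as stability did: with $v$, each contains $v^+\wedge t-v^-\wedge s$ whenever this has integral zero.

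It follows that $v^+\wedge t\in\widetilde V$ for all $v\in V$. Indeed, either $v^+\le t$ or a balancing $s$ exists.

Now let $0\le u\in\widetilde V$. Choose $w\in V$ so large that neither $w^+$ nor $w^-$ is bounded by $u$. Then $u$ is the maximum of the two functions $(u-w^\pm)^+$. Each of them is the positive part of an element of $V$, obtained by subtracting a multiple of $(w^\pm-u)^+$. Hence $u\wedge t\in\widetilde V$. The same holds in $\widetilde V_0$.

Repeat Step 3 of that proof with the operations in (iii). With $v=u_j-u_i$, they produce $u_i+(v-t)^+$ and $u_j-(v-t)^+$, which lie in $p_0+\widetilde V$. Include $v^+$ in $\widetilde W$ for each operation used.

The numbers $\ell(v^+\wedge t)$ and $\ell((v-t)^+)$ cannot have strictly opposite signs. Otherwise some $w=\alpha(v^+\wedge t)+\beta(v-t)^+$ with $\alpha,\beta>0$ would lie in $\ker\ell=\widetilde V_0\cap\widetilde W$, and so would $w\wedge\alpha t=\alpha(v^+\wedge t)$.

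Thus $\ell((v-t)^+)$ lies between $0$ and $\ell(v^+)$, hence between $0$ and $\ell(v)$ by (7). The induction of Step 3 applies and gives (iii). $\square$

The proof that (ii) implies (i) does not use closedness. It applies to every $f\in H\cap L^2$ that has a nearest point in $S$.

## 4. APPLICATIONS

Unless otherwise stated, $dx$ is now Lebesgue measure.

### 4.1 Application to support and shape constraints

Any family of constraints of the forms
$$a(x)\le g(x)\le b(x),\qquad g(x)-g(y)\le c(x,y)$$
satisfies condition (iii) of Theorem 3.8. This covers a support, envelopes, monotonicity for a partial order, unimodality with a known mode on the line, invariances $g(x)=g(\sigma x)$, and a prescribed modulus of continuity. For any combination of these, the projection increases neither the $L^2$ nor the $L^1$ error whenever it exists. If ratio bounds $g(x)\le\lambda g(y)$ are added, the set is still free, provided it is closed in $L^1$.

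Types II and III cannot be omitted. Let $p_0$ be an even density on $\mathbb R$. Knowing the law of $|X|$ means imposing $g(x)+g(-x)=2p_0(x)$, which defines a set of type II. It is not of type I. Indeed, if $A$ is symmetric with $\int_Ap_0=\frac12$, the density $2p_01_A$ lies outside the set but is a maximum of two minima of its members.

On four points, the probability vectors with $g_1+g_2\le\frac12$ form a set of type III. It is not of type I, because maxima and minima of its members give $(\frac12,\frac12,0,0)$. It is not of type II, because the median of $(0,0,1,0)$, $(0,0,0,1)$ and $(\frac12,0,\frac12,0)$ has mass $\frac12$.

Although a Lipschitz bound is free, differentiability generally is not.

**Proposition 4.1.** *Let $S\subset\mathcal P$ be convex, and suppose that its members are $C^1$ near an interior point $x_0$ of $\Omega$. If $V=\operatorname{span}(S-S)$ contains $v,w$ with $v(x_0)=0$, $\nabla v(x_0)\ne0$ and $w(x_0)>0$, then $S$ is not free.*

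PROOF If $S$ were free, $V$ would be stable. If $V$ is symmetric, it contains $\operatorname{med}(0,v,w)$, which equals $v^+$ near $x_0$. Otherwise it contains $|v|/\|v\|-|w|/\|w\|$, by Proposition 3.3. Neither function is differentiable at $x_0$. $\square$

### 4.2 Application to quantile and mean constraints

The **factor** of a correction $T$ is the least $\kappa$ such that $\|Tf-p\|\le\kappa\|f-p\|$ for all inputs $f$ and all $p\in S$. Let $\kappa(S)$ be its infimum over all maps $T:H\to S$.

**Proposition 4.2.** *Let $f_1=1,f_2,\dots,f_n$ be bounded, and suppose that*
$$S=\Big\{g\in\mathcal P:\int gf_i=d_i,\ i=1,\dots,n\Big\}$$
*is nonempty. If $S$ consists of all the densities carried by some set, then $\kappa(S)=1$. Otherwise $\kappa(S)=2$.*

PROOF In the first case $S$ is of type I, and no factor below 1 is possible since $S$ has more than one point. In general, approximate nearest points in $L^1$ give $\kappa(S)\le2$.

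Assume we are not in the first case. Mixing a dense sequence of $S$ gives $p_0\in S$ such that $C=\{p_0>0\}$ carries every member of $S$. Some $f_i$ is not a.e. constant on $C$. So the map $\Lambda w=(\int wf_i)_i$ on $L^1(C)$ takes a value $y\ne0$ with $y_1=0$. Put
$$D=\inf\{\|w\|:\Lambda w=y\}>0.$$
The functions with $w/p_0$ bounded form a dense subspace of $L^1(C)$. They are therefore dense in the closed affine space $\{\Lambda w=y\}$, which has finite codimension. Choose one with $\Lambda w=y$ and $\|w\|\le(1+\varepsilon)D$.

Let $k\ge2$. By Lyapunov's convexity theorem, $C$ has a partition $B_1,\dots,B_k$ with $\Lambda(w1_{B_j})=y/k$ and $\|w1_{B_j}\|=\|w\|/k$. For small $t>0$,
$$f=p_0+tw\in\mathcal P,\qquad p_j=f-tkw1_{B_j}\in S,\qquad\|f-p_j\|=t\|w\|.$$
Any $g\in S$ satisfies $\|f-g\|\ge tD$. Choose $j$ with $\int_{B_j}|f-g|\le\|f-g\|/k$. Then
$$\|g-p_j\|\ge t\|w\|+\Big(1-\frac2k\Big)\|f-g\|\ge\Big(1+\frac{1-2/k}{1+\varepsilon}\Big)\|f-p_j\|.$$
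Let $k\to\infty$ and $\varepsilon\to0$. $\square$

We finally compute the factor of the projection for the three kinds of constraints that motivate [1].

**Proposition 4.3.** *Let $\Omega=[0,1]$, and take both the inputs and the members of $S$ in $L^2$. The factor of $\Pi$ is 1 for a support constraint. It is 2 when positive masses are prescribed on a finite partition into at least two intervals, and no correction does better. It is infinite when a mean in $(0,1)$ is prescribed.*

PROOF We use [1, Proposition 3.2]: if $(f-\sum\alpha_if_i)^+$ satisfies the constraints, then it equals $\Pi f$.

*Support.* This is the known case, and it also follows from Theorem 3.8.

*Quantiles.* On each interval of the partition, $\Pi f=(f-\alpha_j)^+$, so $f^+-\Pi f$ has constant sign there. Since $|f-g|=f^-+|f^+-g|$ for $g\ge0$, the projection is also a nearest point of $S$ in $L^1$. Its factor is therefore at most 2. The lower bound of Proposition 4.2 applies, because $p_0$, and with it $f$ and the $p_j$, can be chosen bounded.

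*Mean.* For small $\eta>0$, let $I=[0,\eta]$, $J=[1-\eta^3,1]$ and $A=I\cup J$. The centroid $c$ of $A$ satisfies $0<c<\eta$. Let $g^*\in S$ be a positive constant on each of $I$ and $J$, and zero elsewhere. For small $\lambda>0$,
$$f=g^*+\lambda(x-c)1_A$$
is a density, and $(f-\lambda(x-c))^+=g^*$. Hence $\Pi f=g^*$, and $\|f-g^*\|\ge\lambda\eta^2/4$.

The mean of $f$ exceeds the prescribed one by $\lambda\int_A(x-c)^2\le2\lambda\eta^3$. For small $\lambda$, moving a mass of at most $4\lambda\eta^3$ uniformly from $J$ to $I$ turns $f$ into a density $p\in S$. Thus $\|f-p\|\le8\lambda\eta^3$, and
$$\frac{\|\Pi f-p\|}{\|f-p\|}\ge\frac1{32\eta}-1.\qquad\square$$

## 5. CONCLUSION

Whether a closed convex constraint can be imposed without loss in total variation is decided by a single operation on three densities. The constraints that pass this test are the families of two-point comparisons, the median-closed sets, and one three-dimensional family. For all the others, even a correction with access to the sample cannot always preserve the $L^1$ risk. Bounds on values and on increments are imposed without loss by the $L^2$ projection. Nontrivial quantile and bounded moment constraints cost a factor of 2 at best, and for a mean the projection can do arbitrarily worse. These factors are worst-case values over all estimates, and do not describe the typical loss for a particular kernel estimator.
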